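\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\QP}{\mathrm{QP}}

\title[A short convergence proof for QP-based methods]{A short convergence proof for QP-based minimization of a conic quadratic objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Atamt\"urk and G\'omez minimize $c'x+\Omega\sqrt{x'Qx}$ over a polyhedron by a coordinate descent that solves one quadratic program per iteration. Their convergence proof uses the convexity of the perspective and of a value function, a comparison of parametric solutions, a bound on dual infeasibility, and a case analysis. It needs a separate argument when the objective is not differentiable at the optimum.

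We derive convergence from one inequality with a two-line proof. Its sign shows that the scale parameter moves monotonically, and its sum over the iterations bounds the total optimality gap. The argument is the same for every starting point and for smooth and nonsmooth optima. It also gives an explicit $O(1/k)$ error bound.
\end{abstract}

\maketitle

\section{Introduction}

Given a polyhedron $X\subseteq\R^n$, a vector $c\in\R^n$, a symmetric positive semidefinite matrix $Q$ and a weight $\Omega>0$, consider the problem
\[
(\mathrm{CO})\qquad z^*=\min\left\{F(x):x\in X\right\},\qquad F(x)=c'x+\Omega\,\sigma(x),\quad \sigma(x)=\sqrt{x'Qx}.
\]
It is a basic model of mean-risk and robust optimization. Atamt\"urk and G\'omez \cite{AG} solve it by coordinate descent on a perspective reformulation PO, recalled in Section~\ref{sec:formulation}. Starting from any $t_0>0$, they take an optimal solution $x_{i+1}$ of the quadratic program
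\[
\QP(t)\qquad \min\left\{c'x+\frac{\Omega}{2t}\,x'Qx:x\in X\right\}
\]
with $t=t_i$, and set $t_{i+1}=\sigma(x_{i+1})$. Their main theoretical result is the convergence of this method \cite[Proposition 4, Corollaries 1 and 2]{AG}. It has three parts, in which $t^*$ denotes any optimal value of the variable $t$ in PO.
\begin{enumerate}
\item[(a)] Each $t_{i+1}$ lies between $t_i$ and $t^*$.
\item[(b)] If PO has a KKT point, then the method converges to a KKT point, in the sense that the violation of the KKT conditions tends to zero.
\item[(c)] If $t^*=0$ is the only optimal value of $t$, then $t_i\to0$, and each $x_i$ minimizes $c'x$ over $\{x\in X:\sigma(x)=t_i\}$.
\end{enumerate}

The difficulty lies at $t=0$. If $x$ minimizes $c'x$ over $\{x\in X:\sigma(x)=0\}$, then $(x,0)$ is a coordinatewise minimum of PO, whether or not it is optimal. Hence it is not enough to show that limit points are coordinatewise minima.

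Several analyses of this method and its relatives are known. Atamt\"urk and G\'omez \cite{AG} obtain (a) from the convexity of the perspective, the convexity and descent of a value function, and a comparison of the solutions of two QPs. They deduce (b) from a bound on dual infeasibility, in three cases according to the position of $t_0$, and then (c) by contradiction. Sun and Zhang \cite{SZ} had earlier studied the same iteration for sparse regression, as the scaled lasso, and base its convergence on joint convexity. Beck \cite{Beck} gives rates for general alternating minimization under a Lipschitz condition on partial gradients, which fails here as $t\to0$. Ndiaye et al.\ \cite{Ndiaye} avoid this failure by imposing a positive lower bound on $t$. Boccacci et al.\ \cite{BDL} replace the QP by a thresholding step and argue through descent, asymptotic regularity and fixed points.

In this note we prove convergence by comparing each iterate directly with an optimal solution of CO. The whole argument is contained in Propositions~\ref{prop:step} and~\ref{prop:convergence}. It uses only the first-order optimality condition of the QP and the Cauchy--Schwarz inequality. It needs no convexity of the perspective, no value function, no multipliers, and no distinction between $t^*>0$ and $t^*=0$. It yields (a) together with
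\[
\sum_{i\ge1}\bigl(F(x_i)-z^*\bigr)\le\Omega\,\frac{(t^*-t_0)^2}{t_0},
\]
from which (b) and (c) are read off. There is no rate of convergence in \cite{AG}.

Two ideas behind the proof are known. First, Proposition~\ref{prop:step} says that a solution of $\QP(t)$ solves CO for a rescaled weight. This is the familiar correspondence between the lasso and the square-root lasso (e.g., \cite[Remark 2]{BDL}). Second, drawing both monotonicity and a rate from a single inequality is the pattern of G\"uler \cite{Guler} for the proximal point method and of Beck and Sabach \cite{BS} for Weiszfeld's method. To our knowledge, it is new that the correspondence alone supplies such an inequality here, with a constant that stays bounded as $t_i\to0$.

Section~\ref{sec:formulation} recalls PO and its KKT conditions, which are needed only to express the result in the form (a)--(c). Section~\ref{sec:algorithms} gives the proof, followed by its consequences for bisection and warm starts. Section~\ref{sec:conclusions} concludes.

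\section{Formulation}
\label{sec:formulation}

As in \cite{AG}, we take $X=\{x\in\R^n:Ax=b,\ x\ge0\}$ to be nonempty and bounded. Remark~\ref{rem:unbounded} removes the boundedness. Let $h(x,t)=x'Qx/t$ for $t>0$, and let $h(x,0)$ be $0$ if $\sigma(x)=0$ and $+\infty$ otherwise. The perspective reformulation is
\[
(\mathrm{PO})\qquad \min\left\{G(x,t):x\in X,\ t\ge0\right\},\qquad G(x,t)=c'x+\frac{\Omega}{2}h(x,t)+\frac{\Omega}{2}t.
\]
Its equivalence with CO is shown in \cite{AG} through KKT conditions. The direct proof below is essentially that of Atamt\"urk, Deck and Jeon \cite{ADJ}.

\begin{proposition}[\textit{Equivalence}]
\label{prop:equivalence}
Problem PO has optimal value $z^*$. Its optimal solutions are the pairs $(x^*,\sigma(x^*))$ with $x^*$ optimal for CO.
\end{proposition}
\begin{proof}
For $t>0$ we have $G(x,t)=F(x)+\frac{\Omega}{2t}(\sigma(x)-t)^2$. So $G(x,t)\ge F(x)$, with equality exactly when $t=\sigma(x)$. The same holds for $t=0$ by the definition of $h$.
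\end{proof}

Thus the values $t^*$ in (a)--(c), that is, the minimizers of $t\mapsto\min_{x\in X}G(x,t)$, are the numbers $\sigma(x^*)$ with $x^*$ optimal for CO.

A pair $(x,t)$ with $x\in X$ and $t>0$ is a \emph{KKT point} of PO if, for some $\lambda$ and $\mu$,
\begin{gather}
r(x,t,\lambda,\mu):=c+\frac{\Omega}{t}Qx+A'\lambda-\mu=0,\qquad \mu\ge0,\qquad \mu'x=0,\label{eq:kktx}\\
t=\sigma(x).\label{eq:kktt}
\end{gather}
Eliminating $t$ gives the KKT conditions of CO, with the same multipliers. By the KKT theorem for convex quadratic programs, multipliers satisfying \eqref{eq:kktx} exist if and only if $x$ solves $\QP(t)$. Hence $(x,t)$ is a KKT point if and only if $x$ solves $\QP(t)$ and $t=\sigma(x)$.

\section{Algorithms}
\label{sec:algorithms}

We begin with the inequality on which everything rests.

\begin{proposition}[\textit{One-step bound}]
\label{prop:step}
Let $t>0$, let $x$ solve $\QP(t)$, and put $s=\sigma(x)$. Then
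\begin{equation}
\label{eq:step}
F(x)-F(y)\le\frac{\Omega}{t}\,(s-t)\bigl(\sigma(y)-s\bigr)\qquad\text{for all }y\in X.
\end{equation}
\end{proposition}
\begin{proof}
Since $X$ is convex, the optimality of $x$ gives $(c+\frac{\Omega}{t}Qx)'(y-x)\ge0$. By Cauchy--Schwarz, $x'Qy\le s\,\sigma(y)$. Therefore
\[
c'x-c'y\le\frac{\Omega}{t}\bigl(x'Qy-s^2\bigr)\le\frac{\Omega s}{t}\bigl(\sigma(y)-s\bigr).
\]
Adding $\Omega(s-\sigma(y))$ to both sides gives \eqref{eq:step}.
\end{proof}

In particular, $x$ is optimal for CO if $s=t$ or $s=0$, because the right side of \eqref{eq:step} is then nonpositive. The case $s=t$ and Proposition~\ref{prop:equivalence} show that the KKT points of PO are exactly its optimal solutions with $t>0$.

\subsection{Coordinate descent algorithm}

Algorithm~\ref{alg:cd} is the method of \cite{AG}, run without a stopping tolerance. If it reaches $t_i=0$, then $x_i$ is optimal, as just noted, and we let the sequence stay at $(x_i,0)$. We write $\Delta_i=t_{i+1}-t_i$.

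\begin{algorithm}[h]
\caption{Coordinate descent \cite{AG}.}
\label{alg:cd}
\begin{algorithmic}[1]
\State choose $t_0>0$ and set $i\gets0$
\While{$t_i>0$}
\State $x_{i+1}\gets$ any optimal solution of $\QP(t_i)$
\State $t_{i+1}\gets\sigma(x_{i+1})$
\State $i\gets i+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proposition}[\textit{Convergence}]
\label{prop:convergence}
Let $x^*$ be any optimal solution of CO, and let $t^*=\sigma(x^*)$. Then $t_{i+1}$ lies in the closed interval between $t_i$ and $t^*$ for every $i\ge0$, and
\begin{equation}
\label{eq:sum}
\sum_{i\ge1}\bigl(F(x_i)-z^*\bigr)\le\Omega\,\frac{(t^*-t_0)^2}{t_0}.
\end{equation}
\end{proposition}
\begin{proof}
Steps with $t_i=0$ do not move and add nothing to the sum. For all other steps, \eqref{eq:step} with $y=x^*$ reads
\begin{equation}
\label{eq:gap}
0\le F(x_{i+1})-z^*\le\Omega\,(t_{i+1}-t_i)\,\frac{t^*-t_{i+1}}{t_i}.
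\end{equation}
Hence $(t_{i+1}-t_i)(t^*-t_{i+1})\ge0$, which is the first claim. So the sequence moves from $t_0$ toward $t^*$ and never passes it. It follows that
\[
\sum_{i\ge0}|\Delta_i|\le|t^*-t_0|
\qquad\text{and}\qquad
\frac{|t^*-t_{i+1}|}{t_i}\le\left|\frac{t^*}{t_i}-1\right|\le\left|\frac{t^*}{t_0}-1\right|,
\]
where the last inequality holds because $t^*/t_i$ lies between $t^*/t_0$ and $1$. Summing \eqref{eq:gap} with these two bounds gives \eqref{eq:sum}.
\end{proof}

This proves (a), and it proves that the algorithm converges. Indeed, $F(x_i)\to z^*$, and the bounded monotone sequence $t_i$ has a limit $\bar t$. As $X$ is compact, the sequence $x_i$ has limit points, and by continuity
\begin{equation}
\label{eq:limit}
\text{every limit point $\bar x$ is optimal for CO and satisfies $\sigma(\bar x)=\bar t$.}
\end{equation}
It remains to put this in the form (b) and (c).

\begin{corollary}[Positive limit]
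\label{cor:kkt}
Suppose that PO has a KKT point. Then every limit point of $(x_i,t_i)$ is a KKT point. Moreover, if $(\lambda_i,\mu_i)$ are multipliers for $x_{i+1}$ in $\QP(t_i)$, then $(x_{i+1},t_{i+1},\lambda_i,\mu_i)$ satisfies \eqref{eq:kktx}--\eqref{eq:kktt} up to a residual $r$ that tends to zero.
\end{corollary}
\begin{proof}
A KKT point is optimal, so we may take $t^*>0$ in Proposition~\ref{prop:convergence}. Then $\bar t\ge\min\{t_0,t^*\}>0$. By \eqref{eq:limit}, every limit point is an optimal solution of PO with $t>0$, that is, a KKT point. For the second claim we use the identity of \cite[Proposition 3]{AG}, which is immediate from the definition of $r$:
\begin{equation}
\label{eq:residual}
r(x_{i+1},t_{i+1},\lambda_i,\mu_i)=r(x_{i+1},t_i,\lambda_i,\mu_i)-\frac{\Delta_i}{t_i}\cdot\frac{\Omega\,Qx_{i+1}}{\sigma(x_{i+1})}.
\end{equation}
The first term on the right is zero. The second tends to zero, since $\Delta_i/t_i\to0$ and $\|Qx\|_2\le\|Q\|_2^{1/2}\sigma(x)$. The other conditions hold by construction.
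\end{proof}

\begin{corollary}[Zero limit]
\label{cor:zero}
If $0$ is the only optimal value of $t$ in PO, then $t_i\to0$. For every $i\ge1$, the point $x_i$ minimizes $c'x$ over $\{x\in X:\sigma(x)=t_i\}$.
\end{corollary}
\begin{proof}
By \eqref{eq:limit}, $\bar t$ is an optimal value of $t$, so $\bar t=0$. On the stated set, the objective of the QP that produced $x_i$ differs from $c'x$ by a constant.
\end{proof}

This completes the proof of (a)--(c). The remaining observations are not needed for it.

\begin{remark}[Tolerances]
Identity \eqref{eq:residual} does not require optimality. If a solver returns a primal-dual pair with QP residual at most $\epsilon$ in some norm, then its residual for CO is at most $\epsilon+\frac{|\Delta_i|}{t_i}\|\Omega\nabla\sigma(x_{i+1})\|$ in that norm. This is the stopping test of \cite{AG}. Part (a), here as in \cite{AG}, concerns exact minimizers $x_{i+1}$.
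\end{remark}

\begin{remark}[The sequence $x_i$]
By \eqref{eq:limit}, any two limit points $\bar x$ and $\bar y$ satisfy $c'\bar x=c'\bar y$ and
\[
\sigma\Bigl(\frac{\bar x+\bar y}{2}\Bigr)^2=\bar t^{\,2}-\frac14\,\sigma(\bar x-\bar y)^2 .
\]
Their midpoint cannot have a value below $z^*$, so $Q\bar x=Q\bar y$. Thus $Qx_i$ always converges, and $x_i$ converges if $Q$ is positive definite. For singular $Q$ the sequence $x_i$ need not converge. If $c=0$, $Q=\operatorname{diag}(1,0,0)$ and $X=\{(1,u,1-u):0\le u\le1\}$, then every sequence in $X$ is a run of the algorithm.
\end{remark}

\begin{remark}[Unbounded polyhedra]
\label{rem:unbounded}
It suffices to assume that CO has an optimal solution. Since $G\ge F$, each $\QP(t)$ is then bounded below. It therefore has a solution, because a quadratic function bounded below on a nonempty polyhedron attains its minimum \cite{FW}. The only other use of boundedness was to find an optimal $\bar x$ with $\sigma(\bar x)=\bar t$. Now the sequence $(c'x_i,Q^{1/2}x_i)$ is bounded, since $F(x_i)$ and $t_i$ converge. It lies in a linear image of $X$, which is a polyhedron and hence closed. A preimage in $X$ of any of its limit points is such an $\bar x$.
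\end{remark}

\subsection{Bisection algorithm}

The second method of \cite{AG} keeps an interval $[\ell,u]$, with $0\le\ell<u$, that contains an optimal $t^*$. It solves $\QP(t)$ at the midpoint $t$, obtaining $x$ and $s=\sigma(x)$. It then replaces $\ell$ by $s$ if $s\ge t$, and $u$ by $s$ otherwise.

If $s=t$, then $x$ is optimal. If not, $s$ lies between $t$ and $t^*$ by Proposition~\ref{prop:convergence}, so the new interval contains $t^*$ and is at most half as long. Furthermore, $|s-t|+|t^*-s|=|t^*-t|\le(u-\ell)/2\le t$. Hence \eqref{eq:step} gives
\[
F(x)-z^*\le\frac{\Omega}{t}\left(\frac{u-\ell}{4}\right)^2\le\frac{\Omega\,(u-\ell)}{8},
\]
and the optimality gap tends to zero geometrically, even if $t^*=0$.

\subsection{Warm starts}

In branch-and-bound, \cite{AG} starts Algorithm~\ref{alg:cd} at the optimal $t$ of the parent node. The next bound is quadratic in the error of such a starting value.

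\begin{corollary}[Rate]
\label{cor:rate}
For every $k\ge1$, Algorithm~\ref{alg:cd} satisfies
\[
F(x_k)-z^*\le\frac{\Omega\,(t^*-t_0)^2}{k\,t_0}.
\]
\end{corollary}
\begin{proof}
For $i\ge1$ with $t_i>0$, taking $y=x_i$ in \eqref{eq:step} gives $F(x_{i+1})-F(x_i)\le-\Omega\Delta_i^2/t_i\le0$. So each of the first $k$ terms of \eqref{eq:sum} is at least $F(x_k)-z^*$.
\end{proof}

Neither the constant in \eqref{eq:sum} nor the order $1/k$ can be improved uniformly over all instances. Take $X=[0,1]$ (with a slack variable for the standard form), $Q=\Omega=t_0=1$ and $c=-\rho$, where $0<\rho<1$. Then $z^*=t^*=0$, $x_i=\rho^i$ and $F(x_i)=(1-\rho)\rho^i$. The two sides of \eqref{eq:sum} equal $\rho$ and $1$. For $\rho=k/(k+1)$ we get $F(x_k)\ge1/(e(k+1))$.

\section{Conclusions}
\label{sec:conclusions}

The optimality gap of a QP iterate is at most $\Omega/t$ times the product of the step just taken in $t$ and the distance that remains to $t^*$. Since the gap is nonnegative, the steps point toward $t^*$ and do not overshoot it. Since the steps then have finite total length, the gaps have a finite sum. This gives the convergence theorem of Atamt\"urk and G\'omez in full, together with a rate.

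\end{document}
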